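\documentclass[oneside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
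\newcommand{\triang}{\hfill$\triangle$}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textit{(\roman*)},nosep,leftmargin=*}

\title[Phase noise on Thick Quantum Graphs]{Phase noise on Thick Quantum Graphs:\\ when a junction becomes a wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{81Q35, 81Q93, 35Q41, 60H25}

\begin{document}

\begin{abstract}
We study Thick Quantum Graphs whose quasi-$\delta$ phases fluctuate in time.
For compact wires of any dimension, we consider noise of small variance made of independent telegraph signals with amplitudes $\sigma_j$ and rates $r_j\geq1$, and set $\kappa=\sum_j\sigma_j^2\sqrt{r_j}$.
Over unit time, an eigenstate of the noiseless circuit suffers a mean square error of order $\kappa/(1+\kappa)$.
An eigenstate of the circuit with Dirichlet walls in place of the noisy junctions suffers an error of order $1/(1+\kappa)$.
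Both orders are exact unless the state is an eigenstate of both circuits.
In the limit of infinitely many signals, the junctions become walls if and only if $\kappa=\infty$.
For a junction of straight semi-infinite wires we obtain pathwise results.
There, every measurable time-dependent boundary condition with bounded Robin part generates a unitary propagator, however its form domain varies, and a fractional Brownian phase acts as a perfect wall exactly when its Hurst index is at most $1/4$.
\end{abstract}

\maketitle

\section{Introduction}

A quantum particle confined to a circuit can be steered without applying fields along the wires, by acting only on the junctions.
Balmaseda, Lonigro and P\'erez-Pardo \cite{BLP} developed this idea for \emph{Thick Quantum Graphs}, which are networks of Riemannian manifolds glued along parts of their boundaries by quasi-$\delta$ conditions.
The control is the phase that the wave function acquires when it crosses a junction.
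Under assumptions on the spectrum, they obtain approximate controllability.
One of their motivations is the hope that such a small region of contact will keep the system coherent for longer.

Any real control fluctuates, and this raises the question addressed here: \emph{what does noise in the phase do to the circuit?}
The question lies outside ordinary perturbation theory.
Two different values of the phase, however close, give different form domains, and a function belonging to both must vanish at the junction.
We shall see that the effect of the noise is not governed by its variance, but by the moment of order $1/2$ of its power spectrum.
When this moment diverges, noise of arbitrarily small variance cuts the circuit.

Noise on Quantum Graphs has been studied from other points of view.
Waltner and Smilansky \cite{WS} compute perturbatively the effect of a fluctuating potential on transmission.
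Diffusion equations with vertex noise, or on randomly switching graphs, are treated in \cite{KS,BCM}.
Closer to our subject is the composition law of Asorey, Facchi, Marmo and Pascazio \cite{AFMP}, extended to higher dimensions in \cite{FGL}.
It states that infinitely fast periodic switching between two fixed boundary conditions enforces the constraints of both, which may result in a Dirichlet wall.
Walls appear in a similar way in quantum Zeno dynamics \cite{FP}.
These limits do not tell how amplitude and speed compete, nor what a single signal containing all time scales does.

For such a signal even the existence of the dynamics is a problem.
The general theorems \cite{Kis,BLP22} ask for a constant form domain and for differentiability in time, and the phases in \cite{BLP} are piecewise $C^2$.
More is known for particular models.
Hmidi, Mantile and Nier \cite{HMN} treat a $\delta$-interaction on the line with strength in $H^{1/4}_{\mathrm{loc}}$; its form domain is constant.
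On intervals and circles, \cite{BD,BDR} allow discontinuous or singular potentials with square-integrable intensity.
Since a phase $u$ acts as a potential step of height $u'$, this is the regularity $u\in H^1$.

This work makes two contributions.
The first concerns arbitrary compact Thick Quantum Graphs and sums of telegraph signals, the usual model of flicker noise in solid-state circuits \cite{PGFA}.
We prove matching upper and lower bounds for the effect of the noise on eigenstates, uniformly in the number of signals and in their rates.
They yield a necessary and sufficient condition for insulation.
The second concerns a junction of straight semi-infinite wires.
For this geometry we show that neither regularity in time nor a constant form domain is needed for unitary dynamics, as long as the Robin part is bounded.
We then find the same threshold for individual paths.
To our knowledge, neither the threshold nor the existence theorem has appeared before.

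Several of our tools are known.
The description of averaged Markovian dynamics by a semigroup on a larger space is due to Griego and Hersh \cite{GH} and, for Schr\"odinger operators, to Pillet \cite{Pil}.
The role of $H^{1/4}$ as the space of boundary values on half-lines and half-spaces is established in \cite{Hol,Aud}.
The coercivity used in Section~\ref{sec:open} is modelled on that of boundary integral operators for flat screens \cite{HD,CWH} and for the heat equation \cite{Cos}.

Section~\ref{sec:main} fixes the notation and states the theorems.
Compact wires are the subject of Section~\ref{sec:compact}, and semi-infinite ones of Section~\ref{sec:open}.
Section~\ref{sec:conclusions} collects some applications and the main question that we leave open.

\section{Mathematical Preliminaries and Main Results}\label{sec:main}

We begin with the construction of \cite[Section~4]{BLP}.
A Thick Quantum Graph consists of a finite graph $(V,E)$ and a Riemannian manifold $\Omega=\bigsqcup_{e\in E}\Omega_e$, whose components are called wires.
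Until Definition~\ref{def:open} the wires are compact, with piecewise smooth Lipschitz boundary.
Let $E_v$ be the set of edges at the vertex $v$, loops being counted twice.
To each $e\in E_v$ corresponds an \emph{interface} $\Gamma_{v,e}$, which is a smooth, non-empty, open piece of $\partial\Omega_e$.
The interfaces have pairwise disjoint closures, and we write $\Gamma_v=\bigcup_{e\in E_v}\Gamma_{v,e}$.
Those at $v$ are identified by diffeomorphisms with a reference interface $\Gamma_{v,0}$.
Pulling back and multiplying by the square root of the Jacobian gives unitary operators $T_{v,e}\colon L^2(\Gamma_{v,e})\to L^2(\Gamma_{v,0})$.

Fix $\bar\chi_{v,e}\in[0,2\pi]$ and $\delta_v\in(-\pi,\pi)$.
For a value $u\in\R$ of the control, put
\[
K_v(u)=\bigl\{y\in L^2(\Gamma_v)\mid e^{-iu\bar\chi_{v,e}}T_{v,e}y_{v,e}\text{ does not depend on }e\in E_v\bigr\}.
\]
We call $v$ \emph{active} if the numbers $\bar\chi_{v,e}$, $e\in E_v$, are not all equal, and we assume that some vertex is active.
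Let $\H=L^2(\Omega)$.
Let $\V$ be the space of functions in $H^1(\Omega)$ whose trace vanishes outside the interfaces and belongs to $K_v(0)$ at each inactive vertex.
We denote by $\K$ and $K(u)$ the direct sums of $L^2(\Gamma_v)$ and of $K_v(u)$ over the active vertices, and by $\gamma\colon\V\to\K$ the trace.
Scalar products are antilinear in the first argument.
On $\V$ consider the form
\[
Q(f,g)=\scalar{\d f}{\d g}+\sum_{v\in V}\tan(\delta_v/2)\scalar{f}{g}_{L^2(\Gamma_v)}.
\]
Its restriction to $\V(u)=\{f\in\V\mid\gamma f\in K(u)\}$ defines the Hamiltonian $H(u)$ of the \emph{quasi-$\delta$ boundary control system} of \cite{BLP}.
Its restriction to $\V_D=\ker\gamma$ defines the Hamiltonian $H_D$ of the circuit in which each active junction is replaced by a wall.
These operators have compact resolvent.
Smooth data with compact support in the interfaces can be extended to the wires, so $\V(u)\neq\V_D$ and $H(u)\neq H_D$.

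\begin{definition}\label{def:noise}
A \emph{telegraph noise} with mean $u_0\in\R$ is a process
\[
u(t)=u_0+\sum_{j=1}^N\sigma_j\xi_j(t),\qquad \sigma_j>0,\qquad \sigma^2:=\sum_j\sigma_j^2\leq\frac1{16},
\]
where the $\xi_j$ are independent stationary Markov chains on $\{-1,1\}$, and $\xi_j$ changes sign at rate $r_j/2$, with $r_j\geq1$.
Its \emph{roughness} is
\[
\kappa=\sum_j\sigma_j^2\sqrt{r_j}.
\]
\end{definition}

The power spectrum of this process is $\mathcal S(\omega)=\pi^{-1}\sum_j\sigma_j^2r_j/(r_j^2+\omega^2)$, and $\sqrt2\,\kappa=\int_\R|\omega|^{1/2}\mathcal S(\omega)\,\d\omega$.
Its paths are piecewise constant, so the propagator $U(t,s)$ of $H(u(t))$ is a finite product of unitary groups.
If $\Phi$ is a normalised eigenfunction of $H(u_0)$ or of $H_D$, with eigenvalue $\nu$, we measure the effect of the noise by
\[
\mathcal E(\Phi)=\sup_{0\leq t\leq1}\E\norm{U(t,0)\Phi-e^{-i\nu t}\Phi}^2 .
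\]

\begin{theorem}\label{thm:law}
Consider a compact Thick Quantum Graph driven by a telegraph noise with mean $u_0$, and let $\norm\Phi=1$.
The following statements hold with positive constants $c,C,\sigma_*$ that depend on the control system, on $u_0$ and on $\Phi$, but not on $N$, $(\sigma_j)$ or $(r_j)$.
\begin{enumerate}
\item If $\Phi$ is an eigenfunction of $H(u_0)$, then $\mathcal E(\Phi)\leq C\kappa/(1+\kappa)$.
If moreover $\Phi$ is not an eigenfunction of $H_D$, then $\mathcal E(\Phi)\geq c\kappa/(1+\kappa)$.
\item If $\Phi$ is an eigenfunction of $H_D$, then $\mathcal E(\Phi)\leq C/(1+\kappa)$.
If moreover $\Phi$ is not an eigenfunction of $H(u_0)$ and $\sigma\leq\sigma_*$, then $\mathcal E(\Phi)\geq c/(1+\kappa)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $\sigma_j>0$ and $r_j\geq1$, $j\in\mathbb N$, with $\sum_j\sigma_j^2\leq1/16$.
On a compact Thick Quantum Graph, let $U_N$ be the propagator obtained from the first $N$ signals.
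Then
\[
\lim_{N\to\infty}\sup_{0\leq t\leq T}\E\norm{U_N(t,0)\Psi_0-e^{-itH_D}\Psi_0}^2=0\quad\text{for all }\Psi_0\in\H,\ T>0,
\]
if and only if $\sum_j\sigma_j^2\sqrt{r_j}=\infty$.
\end{corollary}

\begin{example}
On the loop of \cite{BLP}, $H(u)=-\d^2/\d x^2$ with $\Psi(0)=e^{iu}\Psi(2\pi)$ and $\Psi'(0)=e^{iu}\Psi'(2\pi)$, while $H_D$ is the Dirichlet Laplacian on $[0,2\pi]$.
For $u_0\notin\pi\mathbb Z$ the operators $H(u_0)$ and $H_D$ have no common eigenfunction, so the lower bounds apply to every eigenstate.\triang
\end{example}

\begin{example}
Take $r_j=2^j$ and $\sigma_j=\varepsilon2^{-\alpha j}$, with $0<\alpha<1/2$ and $\varepsilon>0$ small.
The power spectrum of the infinite sum is comparable to $|\omega|^{-1-2\alpha}$ at high frequency.
The junctions become walls exactly when $\alpha\leq1/4$, that is, when the spectrum decays no faster than $|\omega|^{-3/2}$.
Neither $\varepsilon$ nor the geometry affects this threshold.\triang
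\end{example}

We now turn to the geometry for which we can treat each path separately.

\begin{definition}\label{def:open}
An \emph{open junction} is a Thick Quantum Graph with one vertex and finitely many wires $\Omega_e=[0,\infty)\times\Gamma_e$.
The metrics are products, the cross sections $\Gamma_e$ are compact, and the interfaces are the faces $x=0$.
Thus $\K=\bigoplus_eL^2(\Gamma_e)$, $\H=L^2(\R_+;\K)$, and $\V$ consists of the $H^1$ functions that vanish on the lateral boundary.

A \emph{boundary condition} is a pair $(K,B)$ formed by a closed subspace of $\K$ and a bounded self-adjoint operator on $\K$, its \emph{Robin part}.
Its Hamiltonian $H_{K,B}$ is defined by the form $\norm{\d f}^2+\scalar{\gamma f}{B\gamma f}$ on $\{f\in\V\mid\gamma f\in K\}$.
A family $(K(t),B(t))$ is \emph{measurable} if $B(t)$ and the orthogonal projector onto $K(t)$ are strongly measurable.
\end{definition}

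This includes quasi-$\delta$ conditions whose phases, couplings and gluing maps all vary in time.
The notion of variational solution used below is given in Definition~\ref{def:solution}.

\begin{theorem}\label{thm:existence}
Let $I$ be a bounded interval, and let $(K(t),B(t))$, $t\in I$, be a measurable family of boundary conditions on an open junction, with $\sup_t\norm{B(t)}<\infty$.
For every $s\in\bar I$ and $\Psi_0\in\H$ there is a unique variational solution with $\Psi(s)=\Psi_0$.
It has the form $\Psi(t)=U(t,s)\Psi_0$, where $U$ is a strongly continuous unitary propagator.
On any interval where $(K,B)$ is constant, $U(t,s)=e^{-i(t-s)H_{K,B}}$.
\end{theorem}

\begin{theorem}\label{thm:paths}
Consider an open junction with $\theta:=\bar\chi_e-\bar\chi_{e'}\neq0$ for some wires $e,e'$.
For measurable $u\colon I\to\R$, let $U_u$ be the propagator of the quasi-$\delta$ conditions $(K(u(t)),\tan(\delta/2))$.
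\begin{enumerate}
\item Suppose that, for almost every $t\in I$,
\begin{equation}\label{eq:W}
W(t):=\int_I\frac{|e^{i\theta u(t)}-e^{i\theta u(s)}|^2}{|t-s|^{3/2}}\,\d s=\infty .
\end{equation}
Then $U_u(t,s)=e^{-i(t-s)H_D}$ for all $t,s\in \bar I$.
\item If $u\in H^{1/4}(I)$, every non-zero state supported in one wire enters each of the other wires in arbitrarily short time.
Moreover, $u\mapsto U_u(t,s)$ is strongly continuous on $H^{1/4}(I)$.
\item Let $u$ be a non-zero multiple of a fractional Brownian motion with Hurst index $\alpha$.
Almost surely, case (i) occurs if $\alpha\leq1/4$, and case (ii) occurs if $\alpha>1/4$.
\end{enumerate}
\end{theorem}

\section{Telegraph noise on compact Thick Quantum Graphs}\label{sec:compact}

Throughout this section, $c$ and $C$ denote positive constants with the dependence allowed in Theorem~\ref{thm:law}.
Let $d$ be the distance to $\partial\Omega$.
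We use two standard inequalities for $f\in H^1(\Omega_e)$ and $k\geq1$:
\begin{equation}\label{eq:trace}
\norm f_{L^2(\partial\Omega_e)}^2\leq C\norm f\,\norm f_{H^1},\qquad
\norm{e^{-kd}f}^2\leq Ck^{-1}\norm f_{H^1}^2 .
\end{equation}
For the first see \cite[Theorem~1.5.1.10]{Gri}.
The second follows by integrating the trace inequality over parallel layers in Lipschitz boundary charts.
As in \cite{BLP}, we also fix a smooth real function $\Theta$ equal to $\bar\chi_{v,e}$ near each $\Gamma_{v,e}$.
Then $\V(u)=e^{i(u-u_0)\Theta}\V(u_0)$.

\subsection{The averaged dynamics}

Give $S=\{-1,1\}^N$ the uniform probability, and regard $u=u_0+\sum_j\sigma_j\xi_j$ as a function on $S$.
Norms of functions on $S$, whether scalar or vector-valued, are $L^2(S)$ norms.
The chain $\xi(t)$ has generator $-L$, where
\[
(LF)(\xi)=\sum_j\frac{r_j}2\bigl(F(\xi)-F(\xi^{(j)})\bigr)
\]
and $\xi^{(j)}$ is $\xi$ with its $j$-th sign reversed.
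The operator $L$ is self-adjoint and non-negative, it annihilates constants, and $L\xi_j=r_j\xi_j$.
For $F\colon S\to\V$ put
\[
\norm F_L=\norm{(1+L)^{1/2}F},\qquad \norm F_+^2=\norm F_L^2+\E\norm F_{H^1}^2 .
\]
We call $F$ \emph{compatible} if $F(\xi)\in\V(u(\xi))$ for every $\xi$.

Let $\Phi$ be a normalised eigenfunction of $H(u_0)$ or of $H_D$, with eigenvalue $\nu$, viewed as a constant function on $S$.
Write $Q_\nu=Q-\nu\scalar\cdot\cdot$ and
\[
a(G,F)=\scalar G{(1+L)F}+i\,\E\,Q_\nu(G,F),\qquad \ell(G)=\E\,Q_\nu(G,\Phi).
\]
We have $\Re a(F,F)=\norm F_L^2$, while \eqref{eq:trace} gives $\Im a(F,F)\geq\frac12\E\norm F_{H^1}^2-C\norm F^2$.
Hence
\begin{equation}\label{eq:coercive}
|a(F,F)|\geq c\norm F_+^2,\qquad |a(G,F)|\leq C\norm G_+\norm F_+ .
\end{equation}
The next lemma reduces the dynamical problem to this coercive form.

\begin{lemma}\label{lem:average}
There is $Z\colon S\to\V$ such that $\Phi+Z$ is compatible, $\norm Z_+\leq C$,
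\begin{equation}\label{eq:Z}
a(G,Z)=-i\ell(G)\quad\text{for every compatible }G,
\end{equation}
and $c\norm Z_L^2\leq\mathcal E(\Phi)\leq C\norm Z_L^2$.
Moreover, for all $t\geq0$,
\begin{equation}\label{eq:alltimes}
\epsilon(t)^2:=\E\norm{U(t,0)\Phi-e^{-i\nu t}\Phi}^2\leq(1+t)^2\mathcal E(\Phi).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf H=\bigoplus_\xi H(u(\xi))$ on $L^2(S;\H)$, and let $F(t)(\xi)=\E[U(t,0)\Phi\mid\xi(t)=\xi]$.
Put $\bar r=\sum_jr_j/2$.
Conditioning on the last sign change before $t$ gives
\[
F(t)=e^{-t(\bar r+i\mathbf H)}\Phi+\int_0^te^{-(t-\tau)(\bar r+i\mathbf H)}(\bar r-L)F(\tau)\,\d\tau .
\]
As $L$ is bounded, this means that $F(t)=e^{-t(L+i\mathbf H)}\Phi$.
Define
\[
R=\int_0^\infty e^{-t+i\nu t}F(t)\,\d t=(1+L+i\mathbf H-i\nu)^{-1}\Phi,\qquad Z=R-\Phi .
\]
Then $R$ is compatible, and $a(G,R)=\scalar G\Phi$ for every compatible $G$.
This proves \eqref{eq:Z}.
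Taking $G=R$ gives $\norm R_+\leq C$ and $\norm R_L^2=\Re\scalar R\Phi$.
Since $L\Phi=0$, the last identity implies
\begin{equation}\label{eq:laplace}
2\norm Z_L^2=2-2\Re\scalar\Phi R=\int_0^\infty e^{-t}\epsilon(t)^2\,\d t .
\end{equation}

The vector $U(t+\tau,0)\Phi-e^{-i\nu(t+\tau)}\Phi$ equals
\[
U(t+\tau,t)\bigl[U(t,0)\Phi-e^{-i\nu t}\Phi\bigr]+e^{-i\nu t}\bigl[U(t+\tau,t)\Phi-e^{-i\nu\tau}\Phi\bigr].
\]
Unitarity and stationarity therefore give $|\epsilon(t+\tau)-\epsilon(t)|\leq\epsilon(\tau)$, and \eqref{eq:alltimes} follows.
Averaging $\epsilon(t)^2\leq2\epsilon(t+\tau)^2+2\epsilon(\tau)^2$ over $\tau\in[0,1]$ gives $\mathcal E(\Phi)\leq4\int_0^2\epsilon(\tau)^2\d\tau$.
Thus $\mathcal E(\Phi)$ is comparable to \eqref{eq:laplace}.
\end{proof}

\subsection{Traces and the generator of the noise}

The norm $\norm\cdot_+$ controls $L^{1/2}$ inside the wires.
At the interfaces it controls $L^{1/4}$, and this is the origin of the exponent in $\kappa$.

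\begin{lemma}\label{lem:trace}
For every $F\colon S\to\V$ one has $\norm{\gamma F}^2+\norm{L^{1/4}\gamma F}^2\leq C\norm F_L\norm F_+$.
\end{lemma}

\begin{proof}
Let $(e_n)$ be an orthonormal basis of $L^2(S)$ with $(1+L)e_n=k_n^2e_n$, $k_n\geq1$, and write $F=\sum_ne_nF_n$.
The left-hand side is at most $2\sum_nk_n\norm{\gamma F_n}^2\leq C\sum_nk_n\norm{F_n}\norm{F_n}_{H^1}$.
The Cauchy-Schwarz inequality concludes the proof.
\end{proof}

From $\sqrt\lambda=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-\lambda t})t^{-3/2}\d t$ we obtain, for any function $y$ on $S$ with values in a Hilbert space,
\begin{equation}\label{eq:subord}
\norm{L^{1/4}y}^2=\frac1{4\sqrt\pi}\int_0^\infty\E\norm{y(\xi(t))-y(\xi(0))}^2\,\frac{\d t}{t^{3/2}} .
\end{equation}
The next two lemmas bound the cost of following the phase from above and from below.

\begin{lemma}\label{lem:lift}
Let $f\in\V$, and let a Lipschitz function $w_{v,e}\colon\R\to\mathbb C$ be given for each active interface.
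There is $G\colon S\to\V$ with $\gamma G=w_{v,e}(u)\gamma f$ on $\Gamma_{v,e}$ and
\[
\norm G_+^2\leq C\norm f_{H^1}^2\max_{v,e}\bigl(\E|w_{v,e}(u)|^2+\kappa\Lip(w_{v,e})^2\bigr).
\]
\end{lemma}

\begin{proof}
Multiplying $f$ by cut-off functions around the active interfaces reduces the claim to the case of a single function $w$.
Write $w(u)=\sum_nw_ne_n$ and put $G=\sum_nw_ne_n\,e^{-k_nd}f$.
The factors $e^{-k_nd}$ equal $1$ on $\partial\Omega$, so $G$ takes values in $\V$ and has the required trace.
By \eqref{eq:trace},
\[
\norm G_+^2\leq C\norm f_{H^1}^2\sum_nk_n|w_n|^2\leq C\norm f_{H^1}^2\bigl(\norm{w(u)}^2+\norm{L^{1/4}w(u)}^2\bigr).
\]
Finally, \eqref{eq:subord} gives $\norm{L^{1/4}w(u)}^2\leq\Lip(w)^2\norm{L^{1/4}u}^2=\Lip(w)^2\kappa$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $F$ is compatible, then $\norm{L^{1/4}\gamma F}^2\geq c\kappa\norm{\gamma F}^2$.
\end{lemma}

\begin{proof}
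It suffices to treat the trace $y$ of $F$ at one active vertex $v$.
Choose $e,e'\in E_v$ with $\theta=\bar\chi_{v,e}-\bar\chi_{v,e'}\neq0$, and put $m=e^{i\theta u}$ and $g=T_{v,e'}y_{v,e'}$.
Compatibility gives $T_{v,e}y_{v,e}=mg$ and $\norm{y(\xi)}^2=|E_v|\,\norm{g(\xi)}^2$.
Let a subscript $t$ denote evaluation at $\xi(t)$.
Then
\begin{equation}\label{eq:leibniz}
|m_t-m_0|\,\norm{g_0}\leq\norm{m_tg_t-m_0g_0}+\norm{g_t-g_0}\leq\sqrt2\,\norm{y_t-y_0}.
\end{equation}

The signals are independent and $\E[\xi_j(t)\mid\xi(0)]=e^{-r_jt}\xi_j(0)$.
Whatever the value of $\xi(0)$, it follows that
\[
\bigl|\E[m_t\mid\xi(0)]\bigr|^2=\prod_j\bigl(1-(1-e^{-2r_jt})\sin^2(\theta\sigma_j)\bigr)\leq e^{-x(t)},
\]
where $x(t)=\sum_j(1-e^{-2r_jt})\sin^2(\theta\sigma_j)$.
Since $|\theta|\sigma\leq\pi/2$, we have $x(t)\leq\pi^2/4$ and $\sin^2(\theta\sigma_j)\geq c\sigma_j^2$.
Therefore
\[
\E\bigl[|m_t-m_0|^2\mid\xi(0)\bigr]\geq2\bigl(1-e^{-x(t)/2}\bigr)\geq c\sum_j\sigma_j^2(1-e^{-2r_jt}).
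\]
Multiply by $\norm{g_0}^2$, take expectations and integrate against $t^{-3/2}\d t$.
The right-hand side becomes a positive multiple of $\kappa\norm y^2$.
By \eqref{eq:leibniz} and \eqref{eq:subord}, the left-hand side is at most $C\norm{L^{1/4}y}^2$.
\end{proof}

\subsection{Weak and strong noise}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By Lemma~\ref{lem:average} it is enough to estimate $\norm Z_L$.

\emph{(i)}
If $G$ is compatible, then $e^{-i(u-u_0)\Theta}G$ takes values in $\V(u_0)$, where $Q_\nu(\cdot,\Phi)$ vanishes.
Hence
\[
|\ell(G)|=\bigl|\E\,Q_\nu\bigl((1-e^{-i(u-u_0)\Theta})G,\Phi\bigr)\bigr|\leq C\,\E\bigl(|u-u_0|\norm G_{H^1}\bigr)\leq C\sigma\norm G_+ .
\]
Note that $\sigma^2\leq\kappa$, because $r_j\geq1$.
Lemma~\ref{lem:lift} provides $G_0$ with $\gamma G_0=(e^{i(u-u_0)\Theta}-1)\gamma\Phi$ and $\norm{G_0}_+^2\leq C\kappa$.
Both $\Phi+G_0$ and $\Phi+Z$ are compatible, so we may take $G=Z-G_0$ in \eqref{eq:Z}.
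With \eqref{eq:coercive} this gives $\norm{Z-G_0}_+\leq C\sqrt\kappa$, and therefore
\begin{equation}\label{eq:upper1}
\norm Z_L^2\leq\norm Z_+^2\leq C\min(1,\kappa).
\end{equation}

Suppose now that $\Phi$ is not an eigenfunction of $H_D$, so that $\gamma\Phi\neq0$.
If $\norm{\gamma Z}\geq\frac12\norm{\gamma\Phi}$, Lemma~\ref{lem:trace} gives $\norm Z_L\norm Z_+\geq c$.
Otherwise $\norm{\gamma(\Phi+Z)}\geq\frac12\norm{\gamma\Phi}$, and Lemmas~\ref{lem:gap} and~\ref{lem:trace} give
\[
c\kappa\leq\norm{L^{1/4}\gamma(\Phi+Z)}^2=\norm{L^{1/4}\gamma Z}^2\leq C\norm Z_L\norm Z_+ .
\]
In both cases $\norm Z_L\norm Z_+\geq c\min(1,\kappa)$.
Together with \eqref{eq:upper1}, this yields $\norm Z_L^2\geq c\min(1,\kappa)$.

\emph{(ii)}
We first claim that there is $\dot\varphi\in\K$ such that
\begin{equation}\label{eq:green}
Q_\nu(g,\Phi)=\scalar{\gamma g}{\dot\varphi}\quad\text{for all }g\in\V .
\end{equation}
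Let $\zeta$ be a cut-off equal to $1$ near the closures of the active interfaces and to $0$ near those of the others.
Then $\zeta\Phi\in H^1_0(\Omega)$ and $\Delta(\zeta\Phi)\in L^2(\Omega)$.
By a theorem of Ne\v{c}as, such a function on a Lipschitz domain has normal derivative in $L^2(\partial\Omega)$; see \cite[Theorem~4.24]{McL}, applied in charts.
Green's formula now gives \eqref{eq:green} for $g$ supported where $\zeta=1$.
Any $g\in\V$ differs from such a function by an element of $\V_D$, on which both sides vanish.
This proves the claim.

Since $\gamma\Phi=0$, the function $Z$ is itself compatible.
Taking $G=Z$ in \eqref{eq:Z} gives the first of the following inequalities, and Lemmas~\ref{lem:gap} and~\ref{lem:trace} give the second:
\begin{equation}\label{eq:chain}
\norm Z_+^4\leq C\norm{\gamma Z}^2\leq\frac C{1+\kappa}\norm Z_L\norm Z_+ .
\end{equation}
As $\norm Z_L\leq\norm Z_+$, we conclude that $\norm Z_L^2\leq C/(1+\kappa)$.

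If $\Phi$ is not an eigenfunction of $H(u_0)$, fix $f\in\V(u_0)$ with $Q_\nu(f,\Phi)\neq0$.
The function
\[
p(w)=\scalar{e^{i(w-u_0)\Theta}\gamma f}{\dot\varphi},\qquad w\in\R,
\]
is a finite sum of imaginary exponentials, and $p(u_0)\neq0$.
Lemma~\ref{lem:lift} provides $G$ with $\gamma G=p(u)e^{i(u-u_0)\Theta}\gamma f$ and $\norm G_+^2\leq C(1+\kappa)$.
This $G$ is compatible, and $\ell(G)=\E|p(u)|^2=:\mu$.
By \eqref{eq:Z} and \eqref{eq:coercive},
\begin{equation}\label{eq:lowerplus}
\norm Z_+\geq c\mu(1+\kappa)^{-1/2}.
\end{equation}
On the other hand, \eqref{eq:chain} gives $\norm Z_L\geq c(1+\kappa)\norm Z_+^3$.
Thus, for every telegraph noise,
\begin{equation}\label{eq:lower2}
\mathcal E(\Phi)\geq\frac{c\mu^6}{1+\kappa}.
\end{equation}
Finally, $\sqrt\mu\geq|p(u_0)|-\Lip(p)\sigma$, which is at least $|p(u_0)|/2$ when $\sigma$ is small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
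Suppose that the series diverges.
Theorem~\ref{thm:law}\emph{(ii)} and \eqref{eq:alltimes} give the convergence for every eigenfunction of $H_D$.
It extends to $\H$ by linearity and unitarity.

Suppose that the series converges.
Since $H_D\neq H(u_0)$, some eigenfunction $\Phi$ of $H_D$ is not an eigenfunction of $H(u_0)$.
Let $p$ be as above.
As $N\to\infty$, the number $\mu$ tends to $\E|p(u_\infty)|^2$, where $u_\infty=u_0+\sum_{j\geq1}\sigma_j\xi_j$.
A convergent series of independent random variables has no atoms if the product of the masses of their largest atoms is zero \cite{Lev}.
This applies to $u_\infty$.
Since $p$ has at most countably many zeros, the limit of $\mu$ is positive.
By \eqref{eq:lower2}, $\mathcal E(\Phi)$ stays away from zero for large $N$.
\end{proof}

\begin{remark}
When the walls separate the circuit, the lower bound reflects actual transmission.
Let $\Phi$ be as in \eqref{eq:lower2}, and suppose that it vanishes on a union $\Omega'$ of wires that meets every active vertex.
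The components of $\gamma Z$ at a vertex have equal norms, so \eqref{eq:trace} gives $\norm{\gamma Z}^2\leq C\norm{1_{\Omega'}Z}\norm Z_+$.
Jensen's inequality, \eqref{eq:chain} and \eqref{eq:lowerplus} then yield
\[
\int_0^\infty e^{-t}\,\E\norm{1_{\Omega'}U(t,0)\Phi}^2\d t\geq\norm{1_{\Omega'}Z}^2\geq c\mu^6(1+\kappa)^{-3}.
\]
\end{remark}

\section{Dynamics with measurable boundary conditions}\label{sec:open}

We now work on an open junction.
Let $A\geq0$ be the Laplacian of the cross sections, with Dirichlet conditions if they have a boundary.
On the wires the Schr\"odinger equation reads $i\partial_t\Psi=(-\partial_x^2+A)\Psi$.
The substitution $\Phi(t)=e^{itA}\Psi(t)$ removes $A$.
It also makes the boundary condition oscillate, which does no harm because we only assume measurability.

\subsection{Waves and their boundary data}

Let $I=(t_0,t_1)$, $X=H^{1/4}(I;\K)$, and let $X'=H^{-1/4}(I;\K)$ be its dual.
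We use the following facts, valid because $1/4<1/2$; see \cite[Chapter~1, Section~11]{LM}.
The space $C_c^\infty(I;\K)$ is dense in $X$, extension by zero is bounded from $X$ to $H^{1/4}(\R;\K)$, and indicators of intervals are bounded multipliers on $X$.
In particular, $X$ and $X'$ split into direct sums when $I$ is divided into subintervals.

We extend $y\in X$ by zero and put $\hat y(\omega)=(2\pi)^{-1/2}\int e^{i\omega t}y(t)\,\d t$ and
\[
[y]^2=\int_\R|\omega|^{1/2}\norm{\hat y(\omega)}^2\d\omega=c_0\iint_{\R^2}\frac{\norm{y(t)-y(s)}^2}{|t-s|^{3/2}}\,\d t\,\d s ,
\]
where $c_0$ is a universal constant.
Keeping only $s\notin I$ in the double integral shows that
\begin{equation}\label{eq:poincare}
\norm y_{L^2(I;\K)}^2\leq C_0|I|^{1/2}[y]^2
\end{equation}
with $C_0$ universal.
Thus $[\,\cdot\,]$ is an equivalent norm on $X$.

A \emph{wave} on $I$ is a function $\Phi\in C(\bar I;\H)$ that solves $i\partial_t\Phi=-\partial_x^2\Phi$ in the sense of distributions on $I\times(0,\infty)$, and for which $x\mapsto\Phi(\cdot,x)$ belongs to $C([0,\infty);X)\cap C^1([0,\infty);X')$.
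The next lemma is essentially known, cf.\ \cite{Hol,Aud}.
We include the proof because we need its formulas.

\begin{lemma}\label{lem:waves}
For $\Phi_0\in\H$ and $y\in X$ there is a unique wave with $\Phi(t_0)=\Phi_0$ and $\Phi(\cdot,0)=y$.
The map $(\Phi_0,y)\mapsto\Phi$ is linear and bounded into $C(\bar I;\H)$, and
\[
\partial_x\Phi(\cdot,0)=\mathcal N\Phi_0-\Lambda y
\]
with bounded operators $\mathcal N\colon\H\to X'$ and $\Lambda\colon X\to X'$.
The operator $\mathcal N$ is injective, and
\begin{gather}
\Re\bigl(e^{i\pi/4}\scalar y{\Lambda y}\bigr)=2^{-1/2}[y]^2,\label{eq:sector}\\
\norm{\Phi(t)}^2-\norm{\Phi_0}^2=2\,\Im\scalar{1_{(t_0,t)}y}{\partial_x\Phi(\cdot,0)}.\label{eq:mass}
\end{gather}
\end{lemma}

\begin{proof}
We may take $t_0=0$.
Let $h$ be the unitary sine transform of $\Phi_0$.
Put $\lambda(\omega)=\sqrt{|\omega|}$ for $\omega<0$ and $\lambda(\omega)=-i\sqrt\omega$ for $\omega>0$.
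Define $\Phi=\Phi_1+\Phi_2$ through the Fourier transforms in time
\[
\hat\Phi_1(\omega,x)=1_{\omega>0}\,\frac{\sin(x\sqrt\omega)}{\sqrt\omega}\,h(\sqrt\omega),\qquad
\hat\Phi_2(\omega,x)=e^{-x\lambda(\omega)}\hat y(\omega).
\]
The first term is the Dirichlet evolution of $\Phi_0$.
For the second, the substitutions $\omega=\pm k^2$ give
\[
\Phi_2(t,x)=\frac1{\sqrt{2\pi}}\int_0^\infty\Bigl(e^{ikx-ik^2t}\hat y(k^2)+e^{-kx+ik^2t}\hat y(-k^2)\Bigr)2k\,\d k .
\]
We have $\int_0^\infty\norm{2k\hat y(\pm k^2)}^2\d k\leq2[y]^2$, and the Fourier and Laplace transforms are bounded on $L^2(\R_+;\K)$.
Hence $\Phi_2\in C(\R;\H)$ and $\norm{\Phi_2(t)}\leq C[y]$.
The multiplier $e^{-x\lambda}$ has a bounded holomorphic extension to $\Im\omega>0$.
By the Paley-Wiener theorem, $\Phi_2(t)=0$ for $t\leq0$.

Since $\int_0^\infty\omega^{-1/2}\norm{h(\sqrt\omega)}^2\d\omega=2\norm{\Phi_0}^2$, dominated convergence gives the required regularity in $x$.
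It also shows that $\mathcal N\Phi_0$ and $\Lambda y$ are the restrictions to $I$ of the distributions with Fourier transforms $1_{\omega>0}h(\sqrt\omega)$ and $\lambda\hat y$.
Identity \eqref{eq:sector} follows from $\Re(e^{i\pi/4}\lambda(\omega))=2^{-1/2}|\omega|^{1/2}$.
Suppose that $\mathcal N\Phi_0=0$.
Sufficiently fine mollifications of the first distribution are then Hardy functions that vanish on an interval.
They vanish identically, and so $\Phi_0=0$.

For smooth, compactly supported $\Phi_0$ and $y$, identity \eqref{eq:mass} is an integration by parts.
It extends to all data by continuity.
Finally, let $\Phi$ be a wave with $\Phi_0=0$ and $y=0$.
Its odd extension is $C^1$ in $x$ with values in $X'$, so it solves the free equation on $I\times\R$.
It belongs to $C(\bar I;L^2(\R;\K))$ and vanishes initially, hence it is zero.
\end{proof}

\subsection{The unitary propagator}

Let $J=(K(t),B(t))_{t\in I}$ be as in Theorem~\ref{thm:existence}.
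Define
\begin{align*}
X_J&=\{\eta\in X\mid e^{-itA}\eta(t)\in K(t)\text{ for almost every }t\},\\
b(\eta,y)&=\int_I\scalar{e^{-itA}\eta(t)}{B(t)e^{-itA}y(t)}\,\d t .
\end{align*}
The subspace $X_J$ is closed in $X$ and is preserved by multiplication by indicators of intervals.

\begin{definition}\label{def:solution}
A function $\Psi$ is a \emph{variational solution} for $J$ if $\Phi(t)=e^{itA}\Psi(t)$ is a wave, its trace $y=\Phi(\cdot,0)$ belongs to $X_J$, and
\[
\scalar\eta{\partial_x\Phi(\cdot,0)}=b(\eta,y)\quad\text{for every }\eta\in X_J .
\]
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Choose $m>0$ with $B(t)\geq-m$ for all $t$, and call an interval \emph{short} if $mC_0|I|^{1/2}\leq1/2$.
Assume first that $I$ is short.
By Lemma~\ref{lem:waves}, variational solutions with $\Phi(t_0)=\Phi_0$ correspond to the solutions of
\begin{equation}\label{eq:LM}
y\in X_J,\qquad\scalar\eta{\Lambda y}+b(\eta,y)=\scalar\eta{\mathcal N\Phi_0}\quad\text{for every }\eta\in X_J .
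\end{equation}
Write $z(t)=e^{-itA}y(t)$.
From \eqref{eq:sector} and \eqref{eq:poincare} we get, for every $y\in X$,
\begin{equation}\label{eq:apriori}
\tfrac12[y]^2+\int_I\scalar{z}{(B+m)z}\,\d t\leq\sqrt2\,\bigl|\scalar y{\Lambda y}+b(y,y)\bigr| .
\end{equation}
By the Lax-Milgram theorem, \eqref{eq:LM} has exactly one solution.
The function $\eta=1_{(t_0,t)}y$ belongs to $X_J$, and $b(\eta,y)$ is real.
Hence \eqref{eq:mass} shows that $\norm{\Psi(t)}$ is constant.

Since $X$, $X'$ and $X_J$ split when the interval is divided, restrictions and continuous concatenations of variational solutions are variational solutions.
The forward problem is thus uniquely solvable on every bounded interval, and it defines linear isometries $U(t,s)$, $t\geq s$.
Complex conjugation commutes with $A$.
Therefore $\Psi$ is a variational solution for $J$ if and only if $\overline{\Psi(-t)}$ is one for the conjugated and time-reversed family.
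So the backward problem is uniquely solvable as well, and each $U(t,s)$ is unitary.
Uniqueness gives $U(t,s)=U(t,t_0)U(s,t_0)^{-1}$.
This implies the composition law and joint strong continuity.

It remains to consider a constant pair $(K,B)$.
Let $\Psi$ be a variational solution, let $\rho\in C_c^\infty(I)$ be real, and put $\Psi_\rho=\int\rho(t)\Psi(t)\,\d t$.
Expanding in eigenfunctions of $A$ and taking Fourier transforms gives
\begin{equation}\label{eq:modulation}
\norm{\rho\,e^{itA}\varphi}_X\leq C_\rho\norm{(1+A)^{1/4}\varphi},\qquad
\norm{\rho\,e^{itA}\varphi}_{X'}\leq C_\rho\norm{(1+A)^{-1/4}\varphi}.
\end{equation}
By the second bound, the boundary value $z_\rho=\int\rho(t)z(t)\,\d t$ of $\Psi_\rho$ belongs to $K\cap\dom A^{1/4}$.
In each transversal mode we have $(-\partial_x^2+A)\Psi_\rho=-i\Psi_{\rho'}$, and consequently
\[
\Psi_\rho=e^{-x\sqrt{1+A}}z_\rho+(1+H_D)^{-1}(\Psi_\rho-i\Psi_{\rho'})\in\V .
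\]
Let $g\in\V$ with $\gamma g\in K$.
Traces of elements of $\V$ lie in $\dom A^{1/4}$, so $\eta=\rho\,e^{itA}\gamma g$ belongs to $X_J$.
Integrate by parts in each mode and sum, using the first bound in \eqref{eq:modulation}.
This gives
\[
\scalar{\d g}{\d\Psi_\rho}=\scalar g{-i\Psi_{\rho'}}-\scalar\eta{\partial_x\Phi(\cdot,0)}=\scalar g{-i\Psi_{\rho'}}-\scalar{\gamma g}{Bz_\rho}.
\]
Hence $\Psi_\rho\in\dom H_{K,B}$ and $H_{K,B}\Psi_\rho=-i\Psi_{\rho'}$ for every $\rho$.
Applying the spectral projectors of $H_{K,B}$ for bounded sets, we conclude that $\Psi(t)=e^{-i(t-s)H_{K,B}}\Psi(s)$.
\end{proof}

The same estimate gives a convergence criterion.

\begin{lemma}\label{lem:stability}
Let $J_n$ and $J$ be as in Theorem~\ref{thm:existence}, with Robin parts bounded below by the same $-m$.
For each short subinterval and each $\Phi_0$, the solutions $y_n$ of \eqref{eq:LM} for $J_n$ are bounded in $X$.
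If their weak limit points always solve \eqref{eq:LM} for $J$, then $U_n(t,s)\to U(t,s)$ strongly for all $t,s$.
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{eq:apriori}.
By uniqueness, the whole sequence converges weakly to the solution for $J$.
Lemma~\ref{lem:waves} then shows that the propagators converge weakly on short intervals.
Unitary operators that converge weakly to a unitary operator converge strongly, and so do their inverses and finite products.
\end{proof}

\subsection{Rough phases}

We shall use the following observation.
If $\varphi\in\dom A$, then $t\mapsto e^{itA}\varphi$ is Lipschitz.
Hence, with $z=e^{-itA}y$ as before,
\begin{equation}\label{eq:components}
\norm{\scalar\varphi{z(\cdot)}}_{H^{1/4}(I)}\leq C_\varphi\norm y_X .
\end{equation}
We omit the vertex from the notation.
If $g$ is smooth and compactly supported in the interior of the reference interface, then $T_e^*g\in\dom A$ for every $e$.

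\begin{proof}[Proof of Theorem~\ref{thm:paths}]
\emph{(i)}
Let $y\in X_J$, let $g$ be as above, and put $f(t)=\scalar g{T_{e'}z_{e'}(t)}$.
Then $e^{i\theta u}f=\scalar g{T_ez_e}$.
By \eqref{eq:components}, both $f$ and $e^{i\theta u}f$ belong to $H^{1/4}(I)$.
As in \eqref{eq:leibniz},
\[
|e^{i\theta u(t)}-e^{i\theta u(s)}|\,|f(t)|\leq|e^{i\theta u(t)}f(t)-e^{i\theta u(s)}f(s)|+|f(t)-f(s)| .
\]
Squaring and integrating against $|t-s|^{-3/2}$ gives $\int_IW|f|^2<\infty$, so $f=0$.
Since $g$ is arbitrary, $z_{e'}=0$.
All components of $z(t)\in K(u(t))$ have the same norm, hence $y=0$.
Thus $X_J=\{0\}$, and the variational solutions are those of the constant condition $K=\{0\}$, whose Hamiltonian is $H_D$.

\emph{(ii)}
Let $M(w)=\bigoplus_ee^{iw\bar\chi_e}$.
It commutes with $A$ and maps $K(u)$ onto $K(u+w)$.
Suppose that the initial state is supported in a wire $e_1$, and that the solution vanishes in another wire throughout an initial interval, which we rename $I$.
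One component of $y$ is then zero, so $y=0$.
By \eqref{eq:LM}, $\mathcal N\Phi_0$ annihilates $X_J$.
Since $u\in H^{1/4}(I)$, the space $X_J$ contains
\[
\rho(t)\,e^{itA}e^{-iu(t)\bar\chi_{e_1}}M(u(t))\,(T_e^*g)_{e\in E}
\]
for every $\rho\in C_c^\infty(I)$ and every $g$ as above.
The component of this function on $e_1$ is $\rho\,e^{itA}T_{e_1}^*g$.
The functions $T_{e_1}^*g$ are dense in the form domain of $A$ on $\Gamma_{e_1}$.
By \eqref{eq:modulation} we may therefore replace them by eigenfunctions of $A$.
It follows that $\mathcal N\Phi_0=0$, and so $\Phi_0=0$.

Now let $u_n\to u$ in $H^{1/4}(I)$, with associated families $J_n$ and $J$.
We apply Lemma~\ref{lem:stability}, and suppose that $y_n\rightharpoonup y$ along a subsequence.
Then $M(u-u_n)y_n\rightharpoonup y$ in $L^2(I;\K)$.
These functions satisfy the pointwise constraint that defines $X_J$, so $y\in X_J$.
If $\eta\in X_J$ is bounded, then $\eta_n=M(u_n-u)\eta$ belongs to $X_{J_n}$, and
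\[
\norm{\eta_n-\eta}_X^2\leq C\norm\eta_\infty^2\norm{u_n-u}_{H^{1/4}}^2
+C\iint_{I^2}\norm{M(u_n(t)-u(t))-1}^2\frac{\norm{\eta(t)-\eta(s)}^2}{|t-s|^{3/2}}\,\d t\,\d s .
\]
The right-hand side tends to zero by dominated convergence.
Testing the equation for $y_n$ with $\eta_n$, we see that $y$ satisfies \eqref{eq:LM} for bounded $\eta$.
Such $\eta$ are dense in $X_J$, because radial projection onto a ball of $\K$ is $1$-Lipschitz and preserves subspaces.

\emph{(iii)}
For $\alpha>1/4$ we have $\E\norm u^2_{H^{1/4}(I)}\leq C+C\iint_{I^2}|t-s|^{2\alpha-3/2}\d t\,\d s<\infty$.
Let $\alpha\leq1/4$ and fix $t\in I$.
The process $Y(r)=e^{\alpha r}(u(t+e^{-r})-u(t))$ is Gaussian and stationary, and its covariance tends to zero.
It is therefore ergodic, and $\int_{r_0}^\infty Y(r)^2\d r=\infty$ for every $r_0$, almost surely.
Since $u$ is continuous, for $r_0$ large enough
\[
W(t)\geq\frac{\theta^2}2\int_0^{e^{-r_0}}\frac{|u(t+\tau)-u(t)|^2}{\tau^{3/2}}\,\d\tau=\frac{\theta^2}2\int_{r_0}^\infty e^{(1/2-2\alpha)r}Y(r)^2\,\d r=\infty .
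\]
By Fubini's theorem, almost every path satisfies \eqref{eq:W} for almost every $t$.
\end{proof}

\section{Conclusions and further applications}\label{sec:conclusions}

Theorem~\ref{thm:law} shows when control through a junction tolerates telegraph noise.
If the same noise multiplied a bounded potential, Duhamel's formula would bound the error by $C\sigma^2$, whatever the rates.
At a junction, a small variance is not enough.
An eigenstate that does not vanish on the active interfaces is disturbed little if and only if $\kappa$ is small.
For large $\kappa$ the evolution becomes coherent again, but it is the evolution of the circuit with walls.

We finish with three consequences of Section~\ref{sec:open}.
The first describes the dynamics below the threshold on an open junction.

\begin{proposition}\label{prop:sub}
On an open junction with an active vertex, let $U_N$ be defined as in Corollary~\ref{cor:threshold}, and assume that $\sum_j\sigma_j^2\sqrt{r_j}<\infty$.
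Almost surely, $U_N(t,s)$ converges strongly, for all $t,s$, to a unitary propagator with the transmission property of Theorem~\ref{thm:paths}(ii).
\end{proposition}

\begin{proof}
From $\E|\xi_j(t)-\xi_j(s)|^2=2(1-e^{-r_j|t-s|})$ we get $\E\norm{\xi_j}_{H^{1/4}(I)}^2\leq C_I\sqrt{r_j}$.
The partial sums of the noise thus form an $L^2$-bounded martingale in $H^{1/4}(I)$.
They converge almost surely in that space, and Theorem~\ref{thm:paths}\emph{(ii)} applies.
\end{proof}

The second shows that variational solutions are also obtained when the constraint is imposed through a large finite energy.
In particular, the wall of Theorem~\ref{thm:paths}\emph{(i)} is a limit of dynamics with the constant form domain $\V$.

\begin{proposition}
In the setting of Theorem~\ref{thm:existence}, let $P(t)$ be the orthogonal projector onto $K(t)^\perp$.
As $n\to\infty$, the propagators of $(\K,B(t)+nP(t))$ converge strongly to $U(t,s)$.
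\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:stability}.
By \eqref{eq:apriori}, $n\int_I\norm{P(t)z_n(t)}^2\d t$ is bounded, so every weak limit point of $(y_n)$ lies in $X_J$.
For $\eta\in X_J$ the term containing $nP(t)$ is absent from \eqref{eq:LM}, and we can pass to the limit.
\end{proof}

The third concerns the composition law of \cite{AFMP,FGL}.
It was derived there for cavities, from a product formula that converges in a topology weaker than strong convergence at each time.
On an open junction it holds in the stronger sense.

\begin{proposition}
Let $(K_1,B_1)$ and $(K_2,B_2)$ be boundary conditions on an open junction, with Hamiltonians $H_1$ and $H_2$.
Let $H$ be the Hamiltonian of $(K_1\cap K_2,\frac12(B_1+B_2))$.
Then, for every $t>0$ and $\Psi_0\in\H$,
\[
\lim_{n\to\infty}\bigl(e^{-itH_2/2n}e^{-itH_1/2n}\bigr)^n\Psi_0=e^{-itH}\Psi_0 .
\]
\end{proposition}

\begin{proof}
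By Theorem~\ref{thm:existence}, the product is the propagator of a family $J_n$ that equals $(K_j,B_j)$ on a set $E_{j,n}$, $j=1,2$.
The indicators of these sets tend to $1/2$ in the weak-$*$ sense.
Let $J$ be the constant family that defines $H$, and note that $X_J\subset X_{J_n}$.
Suppose that $y_n\rightharpoonup y$ on a short interval $I$.
By \eqref{eq:components} and Rellich's theorem, $\scalar\varphi{z_n}\to\scalar\varphi z$ in $L^2(I)$ for every $\varphi\in\dom A$.
Hence $1_{E_{j,n}}z_n\rightharpoonup z/2$ in $L^2(I;\K)$.
This shows that $z$ takes values in $K_1\cap K_2$, and that $b_n(\eta,y_n)\to b(\eta,y)$ for every $\eta\in X_J$.
Lemma~\ref{lem:stability} concludes the proof.
\end{proof}

Our pathwise results rest on \eqref{eq:sector}, which uses that the wires are straight and infinite.
On compact wires, Corollary~\ref{cor:threshold} decides exactly when the limit is a wall.
When $\sum_j\sigma_j^2\sqrt{r_j}<\infty$, however, we have not proved that the propagators $U_N$ have a unitary limit.
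Waves excited by the noise return to the junction and can be excited again, and it remains open whether Proposition~\ref{prop:sub} holds in that situation.

\end{document}
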